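# Necessary and Sufficient Conditions for Bayes Risk Consistency of a Recursive Kernel Rule with Nearest-Predecessor Bandwidths

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The recursive kernel classification rule is examined with the bandwidth of each observation equal to its distance from the nearest earlier observation, so that no smoothing sequence is needed. For kernels comparable to a nonincreasing radial function of mild regularity, the rule is Bayes risk consistent for all distributions, weakly or strongly, if and only if the kernel vanishes outside the open unit ball. In dimension two and higher, consistency at almost every point holds if and only if the kernel also tends to zero at the unit sphere. Local and global consistency are therefore not equivalent.**

## I. Introduction

A recursive kernel rule attaches a bandwidth $h(i)$ to the $i$th observation on its arrival and never revises it. Bayes risk consistency (BRC) of such a rule was proved by Devroye and Wagner [6] for distributions with densities, and by Krzyżak and Pawlak [12] for all distributions. Greblicki and Pawlak [9] reduced the requirements on the bandwidths to

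$$\sum_{i=1}^{n}h^d(i)I_{\{h(i)>\epsilon\}}\Big/\sum_{i=1}^{n}h^d(i)\to0\ \text{ for all }\epsilon>0,\qquad \sum_{i=1}^{\infty}h^d(i)=\infty. \tag{1}$$

For bounded sequences and integrable kernels these conditions are also necessary, and weak, strong, local, and global consistency all coincide. Later work, e.g., Krzyżak [11] and Györfi *et al.* [10], treats regression, again with bandwidths fixed in advance.

Conditions (1) admit $h^d(i)=1/i$, which the nonrecursive rule does not. When there is a density, this $h(i)$ has the order of the distance from the $i$th observation to its nearest predecessor. We ask whether that distance itself can serve as the bandwidth. The theory behind (1) does not answer the question, since the distance is random, depends on the observation to which it is attached, and has no prescribed order for a singular distribution.

The closest earlier idea is the nonrecursive density estimate of Breiman *et al.* [1], in which the bandwidth of an observation is proportional to the distance to its $k$th nearest neighbor. Devroye [3] proved its consistency with $k$ growing to infinity. The usual nearest neighbor rule with fixed $k$ is not BRC (Cover and Hart [2]), and the recursive version of Devroye and Wise [7] needs a sequence of block sizes. The Hilbert kernel estimate of Devroye *et al.* [4] has no smoothing parameter; they showed that it is weakly but not strongly consistent when there is a density. On the geometric side, Lichev and Mitsche [13] studied the tree joining uniformly distributed points to their nearest predecessors, and Devroye *et al.* [5] found the asymptotic measure of the Voronoi cell of a fixed point, assuming a density.

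In this correspondence we assume nothing about the distribution. We show that one nearest predecessor is enough for strong BRC, and we identify the kernels for which this is so. Weak and strong consistency remain equivalent, but local and global consistency do not.

## II. Classification Rule

Let $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\ldots$ be independent identically distributed pairs in $\{1,\ldots,M\}\times R^d$, $M\ge2$. Let $\mu$ be the distribution of $X$ and $r_m(x)=P\{\theta=m\mid X=x\}$. "Almost every" refers to $\mu$. The norm is Euclidean, and $S(x,r)$ is the closed ball with center $x$ and radius $r$.

Put $h(1)=\infty$ and

$$h(i)=\min_{j<i}\|X_i-X_j\|,\qquad i\ge2. \tag{2}$$

Starting from $W_{m,0}\equiv0$, compute

$$W_{m,n}(x)=W_{m,n-1}(x)+I_{\{\theta_n=m\}}K\left(\frac{x-X_n}{h(n)}\right).$$

If $h(n)=0$, the kernel factor is $K(0)$ for $x=X_n$ and zero otherwise. The decision $\psi_n(x)$ is a class maximizing $W_{m,n}(x)$ or, equivalently, $\hat r_m(x)=W_{m,n}(x)/\sum_lW_{l,n}(x)$.

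The local risks of the rule and of the Bayes rule are $L_n(x)=1-r_{\psi_n(x)}(x)$ and $R^*(x)=1-\max_mr_m(x)$. Their integrals with respect to $\mu$ are $L_n$ and $R^*$. Weak and strong BRC mean that $L_n\to R^*$ in probability and almost surely, respectively.

As in [9], $K$ is a Borel function with

$$c_1H(\|x\|)\le K(x)\le c_2H(\|x\|),\qquad c_1,c_2>0. \tag{3}$$

Here $H$ is nonincreasing and right continuous, $H(0)=1$, and $H(t)\to0$ as $t\to\infty$. Writing $H(1-)$ for the left limit at 1, we also assume

$$\int_0^1\frac{H(t)-H(1-)}{1-t}\,dt<\infty. \tag{4}$$

This holds whenever $H$ is Hölder continuous on some interval $(1-\epsilon,1)$. A jump at 1 is allowed.

## III. Main Result

The first theorem is local and the second global.

*Theorem 1:* Let (2)–(4) hold. Consider the properties

$$L_n(x)\to R^*(x)\ \text{ in probability, for almost every }x, \tag{5}$$

$$L_n(x)\to R^*(x)\ \text{ almost surely, for almost every }x. \tag{6}$$

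For $d\ge2$, each of them holds for all distributions of $(\theta,X)$ if and only if $H(1-)=0$. For $d=1$, each holds for all distributions if and only if $H(1)=0$.

*Theorem 2:* Let (2)–(4) hold. For every $d$, the following are equivalent:

a) the rule is weakly BRC for all distributions of $(\theta,X)$;

b) the rule is strongly BRC for all distributions of $(\theta,X)$;

c) $H(1)=0$.

Taking $H=I_{[0,c)}$, we obtain

*Corollary 1:* Let every $X_i$ vote for its class in the open ball about $X_i$ of radius $c\,h(i)$, and let the majority decide. This rule is strongly BRC for all distributions if and only if $c\le1$. For $d\ge2$, it satisfies (5), or (6), for all distributions if and only if $c<1$.

Thus, for $d\ge2$, the usual kernels fall into three groups. The kernel $\max(1-\|x\|^2,0)$ is consistent in every sense. The window $I_{\{\|x\|<1\}}$ is strongly BRC, yet it can violate (5) on a set of positive measure. The kernels $\exp(-\|x\|)$ and $\exp(-\|x\|^2)$ fail to be BRC for some distribution, however they are rescaled. All our counterexamples have bounded support.

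Condition (4) is used only for sufficiency when $d\ge2$ and $H(1-)=0$, and we make no claim about that case without it. Nor do we claim fast convergence: by (10) below, a consistent rule gives a point which is not an atom an expected total weight of $O(\log n)$.

## IV. Proof of Theorems

Fix $x$ in the support of $\mu$. Let $v_i=H(\|x-X_i\|/h(i))$, with the convention of Section II for $h(i)=0$. For Borel $g$ with $0\le g\le1$, put

$$T_n(g)=\sum_{i=1}^nv_i\,g(X_i),\qquad t_n(g)=ET_n(g).$$

Let $\pi$ be the probability measure on $(0,\infty)$ with $\pi((t,\infty))=H(t)$. Let $t_n^c$ denote $t_n$ for $H=I_{[0,c)}$, so that $t_n=\int t_n^c\,\pi(dc)$.

Given $X_i=y\ne x$, the event $\|x-y\|<c\,h(i)$ has probability $(1-u_c(x,y))^{i-1}$, where

$$u_c(x,y)=\mu\big(S(y,\|x-y\|/c)\big).$$

For $c=1$ this formula is also the starting point of [5]. If $x$ is a *nonatom*, i.e., $\mu\{x\}=0$, then

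$$t_n^c(g)=\int g(y)\,\phi_n(u_c(x,y))\,\mu(dy),\qquad\phi_n(u)=\sum_{i=1}^n(1-u)^{i-1}, \tag{7}$$

and

$$\tfrac12\min(n,1/u)\le\phi_n(u)\le\min(n,1/u). \tag{8}$$

Following Stone [15], partition $R^d\setminus\{0\}$ into $\gamma=\gamma(d)$ Borel cones $\Gamma$ within which all angles are less than $60^\circ$. Then

$$\|y-z\|<\max(\|y-x\|,\|z-x\|)\quad\text{for }y,z\in x+\Gamma. \tag{9}$$

Hence $u_1(x,y)\ge\mu\big((x+\Gamma)\cap S(x,\|y-x\|)\big)$ for $y\in x+\Gamma$, and so $\mu\{y\ne x:u_1(x,y)\le p\}\le\gamma p$. Since $(1-u)^{i-1}=\int_u^1(i-1)(1-p)^{i-2}dp$ for $i\ge2$, we get

$$E\{v_iI_{\{X_i\ne x\}}\}\le\gamma/i\quad\text{whenever }H(1)=0. \tag{10}$$

We shall use the differentiation theorem that follows from Morse's covering theorem [14] (see [8, Ch. 1]). For bounded Borel $f$, almost every $x$, and every $\Lambda\ge1$,

$$\frac1{\mu(D)}\int_D|f(y)-f(x)|\,\mu(dy)\to0\quad\text{as }r\to0,$$

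uniformly over open or closed convex sets $D$ with $S(x,r)\subset D\subset S(x,\Lambda r)$. For $d=1$, it is classical that the same holds over all intervals $D$ with $x\in D\subset S(x,r)$ and $\mu(D)>0$.

### Sufficiency

Let $H(1)=0$, so that $\pi$ is carried by $(0,1]$. We have

$$0\le L_n(x)-R^*(x)\le2\max_m|\hat r_m(x)-r_m(x)|.$$

By Fubini's theorem and dominated convergence, (6) implies strong BRC and (5) implies weak BRC.

*Reduction to the bias.* Put $K_i=K((x-X_i)/h(i))$. Given all the $X_i$, the labels are independent, and $\sum_nK_n^2/(K_1+\cdots+K_n)^2<\infty$. As in [9], Kolmogorov's criterion gives

$$\hat r_m(x)-\sum_{i=1}^nK_ir_m(X_i)\Big/\sum_{i=1}^nK_i\to0\quad\text{almost surely on }\{T_n(1)\to\infty\}. \tag{11}$$

Let $g_x(y)=\max_m|r_m(y)-r_m(x)|$. The quotient in (11) differs from $r_m(x)$ by at most $(c_2/c_1)T_n(g_x)/T_n(1)$.

If $x$ is an atom, then $\liminf T_n(1)/n>0$ almost surely. By (10), $\sum_iv_ig_x(X_i)/i<\infty$ almost surely, so $T_n(g_x)=o(n)$. Thus the convergence in (6) holds at every atom.

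Let $x$ be a nonatom. Choose $c_0>0$ with $\pi([c_0,1])\ge1/2$, and let $b\ge\max(8\sqrt d,\,1+1/c_0)$ be a power of two. For all integers $k$ and $J$, put

$$\mu_k=\mu(S(x,b^{-k})),\qquad q_k=\mu_{k+1}/\mu_k,$$

$$N_J=\sum_{k\le J}(1-q_k),\qquad G_J=\sum_{k\le J}(1-q_k)q_{k-1}.$$

For $n\ge2$, take $J=J(n)=\max\{k:\mu_k\ge1/n\}$, which tends to infinity. If $y$ lies in the ring $U_k=S(x,b^{-k})\setminus S(x,b^{-k-1})$ and $c\ge c_0$, then $u_c(x,y)\le\mu_{k-1}$. By (7) and (8),

$$t_n(1)\ge\frac14\sum_{k\le J}\frac{\mu_k-\mu_{k+1}}{\mu_{k-1}}=\frac{G_J}4.$$

Lemma 2 (see the Appendix) now shows that, for almost every nonatom,

$$t_n(1)\to\infty\quad\text{and}\quad N_{J(n)}=O(t_n(1)). \tag{12}$$

By (11) and Lemma 1, for these $x$,

$$|\hat r_m(x)-r_m(x)|\le(c_2/c_1)\beta_n(x)+o(1)\quad\text{almost surely}, \tag{13}$$

where $\beta_n(x)=t_n(g_x)/t_n(1)\le1$ is not random.

*Windows of radius bounded away from 1.* We have $t_n^c(g)=\sum_{i\le n}E\int_{D_i}g\,d\mu$, where

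$$D_i=\{y:\|y-x\|<c\|y-X_j\|\text{ for all }j<i\}.$$

Let $\rho_i=\min_{j<i}\|x-X_j\|$. For $c<1$ and $i\ge2$, the set $D_i$ is an intersection of open balls, hence convex, and

$$S(x,c\rho_i/3)\subset D_i\subset S(x,c\rho_i/(1-c)).$$

Fix $a<1$ and $\epsilon>0$. By the differentiation theorem, for almost every nonatom there is an $r>0$ such that $\int_{D_i}g_x\,d\mu\le\epsilon\mu(D_i)$ whenever $c\le a$ and $\rho_i\le r$. Since $\sum_iP\{\rho_i>r\}=1/\mu(S(x,r))$,

$$t_n^c(g_x)\le\epsilon\,t_n^c(1)+C(x,a,\epsilon)\quad\text{for all }c\le a\text{ and all }n. \tag{14}$$

For $d=1$, (14) holds with $a=1$ as well. Indeed, $D_i$ is then an interval containing $x$ and no $X_j$, $j<i$. It lies in $S(x,r)$ once both $[x-r,x)$ and $(x,x+r]$ contain an observation. Except at countably many points of the support, both intervals have positive measure for every $r$, so this happens after a time of finite mean. Integrating (14) with respect to $\pi$ gives $\beta_n(x)\to0$, which proves (6) for $d=1$.

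*The case $H(1-)=0$.* Now $\pi$ is carried by $(0,1)$, and (4) says that

$$l=l(c)=1+\lceil\log_b(1/(1-c))\rceil$$

is $\pi$-integrable. For $y\in U_k$, the ball defining $u_c(x,y)$ contains both $S(y,b^{-k-1})$ and $S(x,b^{-k-l})$. The ring $U_k$ can be divided into $C_0=C_0(b,d)$ sets of diameter at most $b^{-k-1}$. Therefore

$$\int_{U_k}\frac{\mu(dy)}{u_c(x,y)}\le\min\left(C_0,\frac{\mu_k}{\mu_{k+l}}-1\right)\le2C_0\left(1-\frac{\mu_{k+l}}{\mu_k}\right)\le2C_0\sum_{j=k}^{k+l-1}(1-q_j).$$

Use the last bound for $k\le J-l$ and the bound $C_0$ for $J-l<k\le J$. The remaining ball contributes at most $n\mu_{J+1}<1$ to (7). Thus

$$t_n^c(1)\le2C_0lN_J+C_0l+1.$$

Together with (12) and (14), this yields

$$\limsup_n\beta_n(x)\le\epsilon+C(x)\int_{(a,1)}l(c)\,\pi(dc).$$

Letting $\epsilon\to0$ and $a\to1$ proves (6), and hence strong BRC.

*The case $H(1-)>0$.* Changing $c_1$, we may take $H=I_{[0,1)}$. We show that $\beta_n\to0$ in measure on the set $Z$ of nonatoms.

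Apply Lemma 3 with $p=1/i$, $i\ge2$. Outside a set $E_i\subset Z$ of measure at most $4(\gamma+1)\delta$,

$$Ev_i\ge(1-1/i)^{i-1}\delta/i\ge\delta/(ei).$$

Let $\lambda_n=\sum_{i=2}^n1/i$. Markov's inequality, applied to $\sum_{i=2}^nI_{E_i}/i$, gives

$$\mu\{x\in Z:t_n(1)<\delta\lambda_n/(2e)\}\le8(\gamma+1)\delta. \tag{15}$$

For the numerator of $\beta_n$ we integrate over $x$ first. The set $B_p(y)=\{x:u_1(x,y)\le p\}$ is empty or is an open or closed ball centered at $y$. Its measure is at most $p$, and for $y$ in the support its radius tends to zero with $p$. Hence $\int_{B_p(y)}g_y\,d\mu$ is at most $p$, and is $o(p)$ for almost every $y$. It follows that, for $i\ge2$,

$$i\int g_y(x)(1-u_1(x,y))^{i-1}\mu(dx)=\int_0^1i(i-1)(1-p)^{i-2}\int_{B_p(y)}g_y\,d\mu\,dp$$

is at most 1 and tends to zero for almost every $y$. Since $g_x(y)=g_y(x)$, dominated convergence gives

$$\int_Zt_n(g_x)\,\mu(dx)=o(\lambda_n).$$

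As $\delta$ in (15) is arbitrary, $\beta_n\to0$ in measure, and so $\int_Z\beta_n\,d\mu\to0$. The remainder in (13) may be taken between 0 and 1. By Fubini's theorem and dominated convergence, its integral tends to zero almost surely. Strong BRC follows.

### Necessity

*The case $H(1)>0$.* We show that weak BRC fails, so that strong BRC, (5), and (6) fail too. The distribution lies on a line.

By right continuity there is a $B\ge4$ with $\kappa=H(B/(B-2))>0$. For positive integers $k_s$ to be chosen later, put $\rho_1=1$ and $\rho_{s+1}=B^{-k_s-2}\rho_s$. For a finite or infinite binary word $w$, let $z_w=\sum_tw_t\rho_t$. Classes 1 and 2 each have probability $1/2$.

- In class 1, $X=z_w$, where $w$ is an infinite word of independent fair digits.
- In class 2, we draw $s\ge1$ with probability $2^{-s}$, then $w\in\{0,1\}^s$ and $j\in\{1,\ldots,k_s\}$ uniformly, and set $X=z_w+B^j\rho_{s+1}$. We call this point a satellite of $w$.

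Let $w$ have length $s$. All points whose word begins with $w$ lie in $[z_w,z_w+\rho_s/B^2]$. Those which are not satellites of $w$ lie in $[z_w,z_w+2\rho_{s+1}]$. By induction on $s$, the points whose word does not begin with $w$ are at distance at least $\rho_s/2$ from the first interval. In particular, the classes are disjoint and $R^*=0$.

Condition on the test point $X$ being of class 1, and fix $t\ge1$. If $X_i$ is of class 1, it shares its first $t$ digits with $X$ with probability $2^{-t}$. If it does not, and if it shares its first $2t$ digits with a predecessor of class 1, then $\|X-X_i\|/h(i)\ge4^t$. Hence

$$EW_{1,n}(X)\le c_2\sum_{i=1}^n\inf_t\left[2^{-t}+(1-4^{-t}/2)^{i-1}+H(4^t)\right]=n\epsilon_n,$$

where $\epsilon_n\to0$ and $\epsilon_n$ does not depend on $\{k_s\}$. Choose $n_s\ge8^s$ with $\epsilon_{n_s}\le8^{-s}$, and put $k_s=n_s^3$.

Let $n=n_s$, and let $w$ consist of the first $s$ digits of $X$. The number of observations which are satellites of $w$ is binomial with mean $n4^{-s}/2\to\infty$. With probability tending to one, there are at least $n4^{-s-1}$ of them and, since $n^2/k_s\to0$, no two coincide.

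The satellite with index $j$ is within $B^j\rho_{s+1}$ of $X$. It is at distance at least $(1-2/B)B^j\rho_{s+1}$ from every other possible observation. So, with probability tending to one,

$$W_{2,n}(X)\ge c_1\kappa\,n4^{-s-1},$$

whereas $EW_{1,n}(X)\le n8^{-s}$. By Markov's inequality, $X$ is misclassified with probability tending to one. Thus $\liminf_sEL_{n_s}\ge1/2$, although $R^*=0$.

*The case $d\ge2$, $H(1)=0<H(1-)$.* We show that (5) fails. Again take $H=I_{[0,1)}$. Let $\mu$ and $A$ be as in Lemma 4, and let $\Delta=c_1/(600\gamma c_2)$. Put $r_2=1$ on $A$, $r_2=1/2-\Delta$ off $A$, and $r_1=1-r_2$.

For almost every $x\notin A$, Lemma 4 gives $t_n(1)\to\infty$, and (10) gives $t_n(1)\le2\gamma\log n$ for $n\ge3$. Hence $t_n(I_A)/t_n(1)\ge1/(288\gamma)$ along a nonrandom subsequence depending on $x$. By (11) and Lemma 1, along this subsequence,

$$\liminf\hat r_2(x)\ge\frac12-\Delta+\frac{c_1}{2c_2}\cdot\frac1{288\gamma}>\frac12\quad\text{almost surely}.$$

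Consequently $L_n(x)-R^*(x)\to2\Delta$ almost surely along the subsequence. Since $\mu(A)<1$, (5) fails. Both theorems are proved.

## Appendix

*Lemma 1:* Let $H(1)=0$, let $x$ be a nonatom, and let $t_n(1)\to\infty$. For every Borel $g$ with $0\le g\le1$,

$$(T_n(g)-t_n(g))/t_n(1)\to0\quad\text{almost surely}.$$

*Proof:* Let $\xi_i=v_ig(X_i)$ and $e_i=E\xi_i$. The $e_i$ are nonincreasing, and $e_i\le\gamma/i$ by (10). Computing $h(i)$ from only $s-1$ prescribed predecessors replaces $\xi_i$ by a variable which is no smaller and has mean $e_s$.

For $j\ge2i$, compute $h(j)$ from $X_{i+1},\ldots,X_{j-1}$. The resulting variable is independent of $\xi_i$, so $\operatorname{cov}(\xi_i,\xi_j)\le e_i(e_{j-i}-e_j)$. The sum of these bounds over $j\ge2i$ is at most $e_i(e_i+\cdots+e_{2i-1})\le\gamma e_i$.

For $i<j<2i$, compute $h(i)$ and $h(j)$ from two disjoint groups of $\lceil i/2\rceil-1$ observations among the first $i-1$. This gives $E\xi_i\xi_j\le e_{\lceil i/2\rceil}^2$, and the sum over these $j$ is at most $2\gamma e_{\lceil i/2\rceil}$. Altogether,

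$$\operatorname{var}T_n(g)\le11\gamma\,t_n(g).$$

If $t_n(g)$ is bounded, then $T_n(g)$ is almost surely bounded and the assertion follows. Otherwise, let $n_k$ be the first $n$ with $t_n(g)\ge k^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, $T_{n_k}(g)/t_{n_k}(g)\to1$ almost surely. Monotonicity extends this to all $n$. ■

*Lemma 2:* Let $b\ge8\sqrt d$ be a power of two. For almost every nonatom, $N_J\to\infty$ and $N_J=O(G_J)$ as $J\to\infty$.

*Proof:* We have $N_J\le\log(1/\mu_J)<\infty$. Also $N_J\to\infty$, because the $q_k$ are positive and their product is zero.

We use the standard device of translating the dyadic grid by the $2^d$ vectors in $\{0,1/3\}^d$. In a given grid, let $Q_k$, $k\ge0$, be the cube of side $b^{-k}$ containing $x$. Let $Q_k^*$ be the concentric closed cube of side $3b^{-k}$. Then

$$\mu_k\le\mu(Q_k^*)\le\mu_{k-1}.$$

In each coordinate, the division points of the two translates are at least $b^{-k}/3$ apart. So for every $x$ and $k$, at least one grid satisfies $Q_k\supset S(x,b^{-k-1})$.

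Let $\delta=1/(24\cdot2^db^{3d})$. For a fixed grid and $k\ge2$, consider the following events in $(R^d,\mu)$:

$$A_k=\{\mu(Q_k^*)<\tfrac12\mu(Q_{k-2}^*)\},\qquad B_k=\{\mu(Q_{k+3})<\delta\mu(Q_k)\}.$$

On $A_k$ we have $q_{k-3}q_{k-2}q_{k-1}<1/2$, so $\sum_{k\le J}I_{A_k}\le6N_J$. The event $A_k$ is determined by $Q_k$. The event $B_k$ is determined by $Q_{k+3}$, and its conditional probability given $Q_k$ is at most $b^{3d}\delta$.

By Lévy's extension of the Borel–Cantelli lemma [16, Theorem 12.15], the number of occurrences in an adapted sequence of events is almost surely finite where the sum of the conditional probabilities is finite, and asymptotic to that sum elsewhere. Applying it in each residue class of $k$ modulo 3, we get

$$\sum_{k\le J}I_{A_k\cap B_k}\le12b^{3d}\delta N_J+O(1)\quad\text{a.e.}$$

If $q_{k-2}<\delta$ and $q_{k+1}<\delta$, then $A_k\cap B_k$ occurs in any grid with $Q_k\supset S(x,b^{-k-1})$. Summing over the grids gives

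$$\#\{k\le J:q_{k-3}<\delta,\ q_k<\delta\}\le N_J/2+O(1).$$

If instead $q_k<\delta\le q_{k-3}$, then $q_j<\delta\le q_{j-1}$ for some $j\in\{k-2,k-1,k\}$, and this $j$ contributes at least $\delta/2$ to $G_J$. There are therefore at most $6G_J/\delta$ such $k\le J$. Finally,

$$N_J\le G_J/\delta+\#\{k\le J:q_{k-1}<\delta\}\le7G_J/\delta+N_J/2+O(1).\qquad■$$

*Lemma 3:* For $0<p<1$ and $\delta>0$, the set $E$ of nonatoms $x$ with $\mu\{y:u_1(x,y)\le p\}<\delta p$ has measure at most $4(\gamma+1)\delta$.

*Proof:* We use the deletion method. Suppose $\mu(E)>0$, and draw $\nu=\lfloor\mu(E)/(2\delta p)\rfloor+1$ independent points $x_i$ from $\mu$ conditioned on $E$. They are almost surely distinct. Delete $x_i$ if $u_1(x_i,x_j)\le p$ for some $j\ne i$. This has probability at most $(\nu-1)\delta p/\mu(E)\le1/2$, so for some outcome at least $\nu/2$ distinct points remain.

Let $\rho(y)=\inf\{r:\mu(S(y,r))>p\}$. Every ball $S(x_i,\rho(x_i))$ has measure at least $p$, and any two remaining points satisfy

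$$\|x_i-x_j\|\ge\max(\rho(x_i),\rho(x_j)).$$

By (9), among the remaining balls containing a point $z$, at most one has its center in each cone $z+\Gamma$. At most one has center $z$. Hence $\nu p/2\le\gamma+1$, which gives the assertion. ■

*Lemma 4:* For $d\ge2$, there is a probability measure $\mu$ with bounded support whose set of atoms $A$ satisfies $\mu(A)<1$, and such that, for almost every $x\notin A$,

$$t_n^1(I_A)\ge(\log n)/144\quad\text{for infinitely many }n.$$

*Proof:* We work in a plane. The aim is to let the same few atoms vote for different parts of the distribution at different sample sizes.

*A finite configuration.* Fix $s\ge1$ and an even integer $\ell_0\ge4$. Put $\epsilon=1/(s+1)$ and $\ell_j=\ell_{j-1}^2$ for $1\le j\le s$. Each item of the configuration has a position $\alpha\in[0,1)$ and a weight.

- There are $\ell_s$ *sources*, at the positions $(k+\frac12)/\ell_s$, each of weight $\epsilon/\ell_s$.
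- For $1\le j\le s$ there are $\ell_j$ *targets of level $j$*, at the positions $k/\ell_j$, each of weight $\epsilon/\ell_j$. The *deadline* $\tau$ of such a target is the least multiple of $1/\ell_{j-1}$ strictly greater than its position.

The weights sum to one. Number the items $1,\ldots,N$ by nondecreasing position, breaking ties arbitrarily. Place item $t$ at the point

$$\lambda^{N-t}(\cos\alpha,\sin\alpha)\ \text{ if it is a source},\qquad\lambda^{N-t}(\sin\tau,-\cos\tau)\ \text{ if it is a target}.$$

The directions of a source $y$ and a target $z$ have inner product $\sin(\tau(z)-\alpha(y))$.

Let $x$ be a target and $y$ a source with $\alpha(x)<\alpha(y)<\tau(x)$. We claim that, for small $\lambda>0$,

$$\|y-x\|<\|y\|\quad\text{and}\quad\|y-x\|<\|y-z\| \tag{16}$$

for every item $z$ which precedes $x$, or follows $y$, or is a target with $\tau(z)<\alpha(y)$. Indeed, as $\lambda\to0$,

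$$\|y-x\|=\|y\|-\|x\|\big(\sin(\tau(x)-\alpha(y))+o(1)\big),$$

and the sine is positive. In the first case $\|y-z\|\ge\|y\|-\lambda\|x\|$, and in the other two $\|y-z\|>\|y\|$.

Fix a $\lambda$ serving all the finitely many triples. Then fix $\sigma<1/2$ so small that the balls of radius $2\sigma$ about the items are disjoint, and that (16) persists when $x$ and $z$ are moved by at most $2\sigma$.

*Favorable targets.* Call a target $x$ of level $j$ favorable if $\alpha(x)$ is not a multiple of $1/\ell_{j-1}$ and $\tau(x)-\alpha(x)\ge1/(2\ell_{j-1})$. Exactly half of the targets of each level are favorable. For such an $x$, consider the sources $y$ with

$$1/\ell_j<w<1/(2\ell_{j-1}),\qquad w=\alpha(y)-\alpha(x). \tag{17}$$

The items not excluded by (16) have positions in $[\alpha(x),\alpha(y)]$, and the targets among them have deadlines beyond $\alpha(y)$. We bound their weight as follows.

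- The sources weigh at most $2\epsilon w$, and so do the targets of level $j$.
- There is no target of lower level, since the interval contains no multiple of $1/\ell_{j-1}$.
- The targets of level $i>j$ lie in the same grid interval of length $1/\ell_{i-1}$ as $\alpha(y)$. Together they weigh at most $\sum_{i>j}\epsilon/\ell_{i-1}\le2\epsilon w$.

The total is at most $6\epsilon w$.

The values of $w$ in (17) are the midpoints of intervals of length $1/\ell_s$ tiling $[1/\ell_j,1/(2\ell_{j-1})]$. Each midpoint is at most $3/2$ times the left endpoint. Summing over these sources, we obtain

$$\sum_y\frac{\epsilon/\ell_s}{6\epsilon w}\ge\frac19\log\frac{\ell_{j-1}}2\ge\frac{\log\ell_j}{36}. \tag{18}$$

*Iteration.* Start with one cell, $S(0,2)$, of mass 1. At stage $\nu=1,2,\ldots$, take $s=2^\nu$, and take $\ell_0$ so large that $\ell_0\ge1/(\epsilon P)$ for the mass $P$ of every current cell. Map $S(0,2)$, with this configuration, onto each current cell by a similarity, and divide the mass of the cell according to the weights. The sources become atoms. For each target $z$, the image of $S(z,2\sigma)$ becomes a new cell.

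Let $\mu$ be the distribution of the point obtained by choosing items successively according to their weights, stopping at the first source. With probability $\prod_\nu(1-1/(2^\nu+1))>0$ the process never stops, and the nested cells then shrink to a nonatom. Given this event, the choices are independent and each is favorable with probability $1/2$. So almost every $x\notin A$ lies in the cell of a favorable target at infinitely many stages.

Consider such a stage, with a target of level $j$ in a parent cell of mass $P$. For the sources in (17), (16) shows that $S(y,\|y-x\|)$, within our plane, lies in the parent cell and meets no excluded atom or cell. Hence

$$u_1(x,y)\le6P\epsilon w.$$

Take $n=\ell_j^2\ge\ell_j/(\epsilon P)$. By (8), $\phi_n(u_1(x,y))\ge1/(12P\epsilon w)$. Each source has mass $P\epsilon/\ell_s$, so (7) and (18) give

$$t_n^1(I_A)\ge\frac{\log\ell_j}{72}=\frac{\log n}{144}.$$

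These $n$ tend to infinity with the stage. ■

## References

[1] L. Breiman, W. Meisel, and E. Purcell, "Variable kernel estimates of multivariate densities," *Technometrics*, vol. 19, pp. 135–144, 1977.

[2] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, vol. IT-13, pp. 21–27, 1967.

[3] L. Devroye, "A note on the $L_1$ consistency of variable kernel estimates," *Ann. Statist.*, vol. 13, pp. 1041–1049, 1985.

[4] L. Devroye, L. Györfi, and A. Krzyżak, "The Hilbert kernel regression estimate," *J. Multivariate Anal.*, vol. 65, pp. 209–227, 1998.

[5] L. Devroye, L. Györfi, G. Lugosi, and H. Walk, "On the measure of Voronoi cells," *J. Appl. Probab.*, vol. 54, pp. 394–408, 2017.

[6] L. Devroye and T. J. Wagner, "On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination," *Z. Wahrsch. Verw. Gebiete*, vol. 51, pp. 15–25, 1980.

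[7] L. Devroye and G. L. Wise, "Consistency of a recursive nearest neighbor regression function estimate," *J. Multivariate Anal.*, vol. 10, pp. 539–550, 1980.

[8] I. Fonseca and G. Leoni, *Modern Methods in the Calculus of Variations: $L^p$ Spaces.* New York: Springer, 2007.

[9] W. Greblicki and M. Pawlak, "Necessary and sufficient conditions for Bayes risk consistency of a recursive kernel classification rule," *IEEE Trans. Inform. Theory*, vol. IT-33, pp. 408–412, 1987.

[10] L. Györfi, M. Kohler, and H. Walk, "Weak and strong universal consistency of semi-recursive kernel and partitioning regression estimates," *Statist. Decisions*, vol. 16, pp. 1–18, 1998.

[11] A. Krzyżak, "Global convergence of the recursive kernel regression estimates with applications in classification and nonlinear system estimation," *IEEE Trans. Inform. Theory*, vol. 38, pp. 1323–1338, 1992.

[12] A. Krzyżak and M. Pawlak, "Almost everywhere convergence of a recursive regression function estimate and classification," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 91–93, 1984.

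[13] L. Lichev and D. Mitsche, "New results for the random nearest neighbor tree," arXiv:2108.13014, 2021.

[14] A. P. Morse, "Perfect blankets," *Trans. Amer. Math. Soc.*, vol. 61, pp. 418–442, 1947.

[15] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, pp. 595–645, 1977.

[16] D. Williams, *Probability with Martingales.* Cambridge: Cambridge Univ. Press, 1991.
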